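# When conditional copulas determine conditional margins, with applications to tests of constancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a random vector with continuous margins and $Z$ a covariate without atoms. We characterize the copulas of $X$ for which the copulas of $X$ given the events $\{Z\in A\}$, $A$ Borel, always determine the joint law of $(X,Z)$, up to a monotone change of scale in each coordinate of $X$. No smoothness is assumed. For a copula with a density, the condition is that it is not affine in any one variable on an interval. We also classify the models whose conditional copula does not depend on $A$. For the copulas above, constancy over boxes alone forces $X$ and $Z$ to be independent, provided that the law of $Z$ and the conditional margins are smooth. Finally, the constancy hypothesis of Doukhan, Fermanian and Lang for stationary sequences is shown to be equivalent to an independence property.

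**Keywords:** Conditional copulas, identifiability, mixtures, simplifying assumption.

**AMS classification:** 62H05, 62E10, 62M10

## 1. Introduction

By Sklar's theorem [15], the copula of a distribution says nothing about its margins. The same holds for the copulas of a vector $X$ given the values $Z=z$ of a covariate (Patton [13]): they may be combined with any conditional margins.

Estimating these pointwise copulas requires smoothing, even when they do not depend on $z$ (see Portier and Segers [14]). To avoid this, Doukhan, Fermanian and Lang [4, section 3.3] condition a time series on the event that its last value lies in a box. They propose to decide whether the dependence between the coordinates changes with the past by testing that the resulting pseudo-copula is the same for all boxes. Conditioning on sets was then developed by Fermanian and Wegkamp [6], Derumigny and Fermanian [1], [2], and Derumigny, Fermanian and Min [3]. These papers provide estimators, limit theorems and tests.

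Conditioning on a set mixes distributions, so the margins affect the copula. In particular, constancy in $z$ does not imply constancy over sets [1]. To our knowledge, the extent of this effect has not been determined, and the models that satisfy the hypotheses of constancy over all sets or all boxes have not been described.

We show that, apart from an explicit class of exceptions, the conditional margins can be recovered from the conditional copulas. Assume that $X$ has continuous margins and that $Z$ has no atoms. Unless the copula of $X$ is a mixture of uniform laws on the diagonals of the cells of a nontrivial grid, *the copulas given all the events $\{Z\in A\}$ determine the whole law of $(X,Z)$*, up to the scale of each coordinate of $X$. For each of the excluded copulas, this fails for some model. Thus, for the usual copula families, the hypothesis that the copula does not depend on the event is the hypothesis that $X$ and $Z$ are independent.

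The main step is an elementary moment argument. If two different families of margins give the same copulas, then certain regression functions of these copulas must be polynomials.

Section 2 gives the definitions, examples and the main theorem. Section 3 applies it to mixtures and studies three hypotheses of constancy. Section 4 contains the proofs.

## 2. Definitions and main result

### 2.1. Conditional copulas and diagonal grids

Throughout, $X\in\mathbb R^d$ has continuous marginal cdfs $F_j$, and the law $P_Z$ of $Z\in\mathbb R^p$ has no atoms. Set $U=(F_j(X_j))_{j\le d}$. We denote by $C$ the copula of $X$ and by $\mu$ the law of $U$.

For a Borel set $A$ with $P_Z(A)>0$, let $F_{j,A}$ be the cdf of $U_j$ given $Z\in A$. It is continuous. The copula $C_A$ of $X$ given $Z\in A$ is characterized by
$$\mathbb P(U\le u\mid Z\in A)=C_A\big(F_{1,A}(u_1),\dots,F_{d,A}(u_d)\big).\tag{1}$$
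The family $(C_A)$ depends only on the law of $(U,Z)$, so this law is the most that can be recovered from it.

**Definition 1.** *A grid is a family $O=(O_1,\dots,O_d)$ of open subsets of $(0,1)$. It divides the $j$-th axis into the components of $O_j$ and the single points outside $O_j$. A cell is a product of such pieces, one from each axis.*

We denote by $\Lambda$ the cell containing $U$, coded by its centre. Coordinate $j$ is *active* if $U_j\in O_j$. In that case $R_j\in(0,1)$ is the relative position of $U_j$ in its component. A *diagonal* of a cell is a segment joining two opposite vertices. A cell reduced to a point is its own diagonal.

**Definition 2.** *A grid is diagonal for $C$ if, almost surely, the law of $U$ given $\Lambda$ is uniform on a diagonal of $\Lambda$. Coordinate $j$ is free if some diagonal grid has $O_j\neq\emptyset$, and rigid otherwise. The copula is rigid if all its coordinates are.*

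In other words, given $\Lambda$, the active $R_j$ are uniform, and any two of them satisfy either $R_j=R_k$ a.s. or $R_j=1-R_k$ a.s.

### 2.2. Examples

1. **Copulas with a density.** In a diagonal grid, two coordinates are a.s. never active together. Hence $j$ is free if and only if there is an interval $I$ such that, given $U_j\in I$, the variable $U_j$ is independent of the other coordinates. Equivalently, $C$ is affine in $u_j\in I$ for all values of the other variables.

2. **Analytic copulas.** If $C$ is real analytic on $(0,1)^d$, it follows that $j$ is free only when $U_j$ is independent of the other coordinates. So nonsingular Student copulas are rigid for $d\ge2$, as are the Clayton, Gumbel and Frank copulas with positive dependence. A nonsingular Gaussian copula is rigid if each coordinate is correlated with some other one.

3. **Free coordinates.** All coordinates are free for the independence copula $\Pi$, for the bivariate copulas $M(u,v)=u\wedge v$ and $W(u,v)=(u+v-1)_+$, and for checkerboard copulas.

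### 2.3. Recovery of the conditional margins

**Theorem 1.** *Let $\mathcal J$ be the set of rigid coordinates of $C$.*

*(a) Let $(\tilde X,\tilde Z)$ be another pair, where $\tilde X$ has continuous margins and $\tilde Z$ has law $P_Z$. If $\tilde C_A=C_A$ for every Borel set $A$ with $P_Z(A)>0$, then $(U_{\mathcal J},Z)$ and $(\tilde U_{\mathcal J},\tilde Z)$ have the same law. In particular, if $C$ is rigid, the family $(C_A)$ and $P_Z$ determine the law of $(U,Z)$.*

*(b) If $j\notin\mathcal J$, then for every atomless $P_Z$ there is a pair $(X,Z)$ such that $C_A=C$ for every $A$, although $X_j$ is not independent of $Z$.*

The pair in (b) has the same conditional copulas as an independent pair. Hence the set $\mathcal J$ in (a) cannot be enlarged.

**Remark 1.** It is enough in (a) to consider finite unions of boxes, since they approximate every Borel set in measure.

## 3. Applications to mixtures and to hypotheses of constancy

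### 3.1. Mixtures observed through ranks

Suppose that several samples are drawn from mixtures $P_w=\sum_{k\le K}w_kP_k$ of the same populations, in known proportions $w$. Suppose also that each sample is recorded through its own unknown increasing distortion of each coordinate. Only the copulas of the $P_w$ can then be observed. Nonparametric identification of mixtures often rests on independence within the components, as in Hall and Zhou [8]. Here no such structure is assumed.

**Corollary 1.** *Let $P_k$ and $\tilde P_k$, $k\le K$, have continuous margins. Let $\mathcal W$ be a subset of the simplex such that every polynomial vanishing on $\mathcal W$ vanishes on the simplex. Assume that:*

- *$P_w$ and $\tilde P_w$ have the same copula for every $w\in\mathcal W$,*
- *the copula of $P_{w^0}$ is rigid for some $w^0$ with positive entries.*

*Then, for every $k$, the image of $P_k$ under the marginal cdfs of $P_{w^0}$ equals the image of $\tilde P_k$ under those of $\tilde P_{w^0}$.*

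For two populations, any infinite set of proportions is suitable.

### 3.2. Constancy over all events

**Theorem 2.** *We have $C_A=C$ for every Borel set $A$ with $P_Z(A)>0$ if and only if there is a diagonal grid $O$ for $C$ such that:*

*(i) $\Lambda$ is independent of $Z$,*

*(ii) for all $j$ and $A$, $\mathbb P(Z\in A\mid U)=\mathbb P(Z\in A\mid U_j)$ a.s. on $\{U_j\in O_j\}$.*

*For a rigid copula, this means that $X$ and $Z$ are independent.*

### 3.3. Constancy over boxes

The laws of $X$ given single boxes do not form a convex set, so the method of theorem 1 does not apply. We use a different argument. It needs smooth margins, but the copula remains arbitrary.

**Assumption (S).** $Z$ takes its values in an open box $\mathcal Z$, on which it has a positive $C^\infty$ density. Each conditional cdf $F_j(\cdot\,|z)$ is a diffeomorphism from a fixed open interval $\mathcal X_j$ onto $(0,1)$, and is $C^\infty$ in $(x,z)$. Its second derivatives in $z$ are bounded on $\mathcal X_j\times\mathcal K$ for every compact $\mathcal K\subset\mathcal Z$.

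The conditions on $F_j$ hold in smooth location-scale models whose innovations have Gaussian or Student margins.

**Theorem 3.** *Assume (S). If $C_B=C$ for every box $B$ with $P_Z(B)>0$, then $X_{\mathcal J}$ is independent of $Z$. In particular, for a rigid copula, constancy over boxes is equivalent to the independence of $X$ and $Z$.*

**Remark 2.** Half-lines are not enough. If $(X_1,X_2,Z)$ has a Clayton copula, the copula of $X$ given $Z\le t$ does not depend on $t$. Invariance under such truncations is studied by Oakes [12] and by Durante and Jaworski [5].

**Remark 3.** Theorem 3 is a global statement. The function $ve^{2u}$ has a positive mixed derivative, and it commutes with averages over intervals of $z$ along all the curves $(u,v)=(x+z,ye^{-z})$. So the underlying functional equation has nontrivial local solutions. We do not know whether (S) can be removed, or whether theorem 1(a) holds with single boxes.

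### 3.4. Pseudo-copulas of stationary sequences

Let $(Y_n)$ be a stationary sequence in $\mathbb R^d$ with continuous margins, and set $Z=Y_0$, $X=Y_1$. In [4], each margin is conditioned on its own past only. The null hypothesis $\mathcal H_0$ of that paper states that there is a function $C_0$ such that
$$\mathbb P(X\le x\mid Z\in B)=C_0\big(\mathbb P(X_1\le x_1|Z_1\in B_1),\dots,\mathbb P(X_d\le x_d|Z_d\in B_d)\big)\tag{2}$$
for every $x$ and every box $B=\prod_jB_j$ of positive probability, bounded or not. It can be characterized without any further assumption.

**Theorem 4.** *Let $N$ be the set of indices $j$ such that $X_j$ and $Z_j$ are not independent. Then $\mathcal H_0$ holds if and only if the pairs $(Z_j,X_j)$, $j\in N$, the vector $Z_{N^c}$ and the vector $X_{N^c}$ are mutually independent.*

A Markov chain therefore satisfies $\mathcal H_0$ exactly when it consists of independent univariate chains and an independent i.i.d. block.

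For example, let $Y_n=\rho Y_{n-1}+\varepsilon_n$ in $\mathbb R^2$, with $0<|\rho|<1$ and correlated Gaussian innovations. Its pointwise conditional copula is constant, but $\mathcal H_0$ fails. Any consistent test of $\mathcal H_0$ rejects this model with probability tending to one.

## 4. Proofs

### 4.1. Proof of theorem 1

#### 4.1.1. Tilts

A *tilt* is a bounded function $\varphi$ with $\int\varphi\,d\mu=0$. We associate with it
$$a_j(u)=\mathbb E\big[\varphi(U)\mathbf 1\{U_j\le u\}\big],\qquad T_{j,t}(u)=u+ta_j(u),\qquad T_t=(T_{1,t},\dots,T_{d,t}).$$
The function $a_j$ is Lipschitz and vanishes at $0$ and $1$. Its derivative is $\mathbb E[\varphi(U)|U_j=u]$.

For small $|t|$, the $T_{j,t}$ are increasing and bi-Lipschitz, and they are the marginal cdfs of the probability $(1+t\varphi)\mu$. The copula of this probability is thus the cdf of its image $\nu_t$ under $T_t$.

Two tilts $\varphi,\tilde\varphi$ are *equivalent* if $\nu_t=\tilde\nu_t$ for all small $|t|$. A tilt equivalent to $0$ is *invisible*.

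**Lemma 4.1.** *Under the assumptions of theorem 1(a), for every bounded $w$ with $\int w\,dP_Z=0$, the tilts $\varphi=\mathbb E[w(Z)|U=\cdot\,]$ and $\tilde\varphi=\mathbb E[w(\tilde Z)|\tilde U=\cdot\,]$ are equivalent.*

*Proof.* Taking $A=\mathbb R^p$ shows that $\tilde U$ has law $\mu$. For small $|t|$, the function $v=(1+tw)/2$ takes its values in $[0,1]$. As $P_Z$ has no atoms, there is a set $A_k$ such that $P_Z(A_k\cap Q)=\int_Qv\,dP_Z$ for every dyadic cube $Q$ of side $2^{-k}$.

Then $\int_{A_k}f\,dP_Z\to\int fv\,dP_Z$ for continuous $f$ with compact support, hence for all integrable $f$. So the cdf of $U$ given $Z\in A_k$ tends pointwise to that of $(1+t\varphi)\mu$. Copulas are uniformly Lipschitz, so (1) shows that $C_{A_k}$ tends to the cdf of $\nu_t$. Likewise $\tilde C_{A_k}$ tends to the cdf of $\tilde\nu_t$. □

Part (a) will follow from the next result.

**Proposition 1.** *If $\varphi$ and $\tilde\varphi$ are equivalent, there are two diagonal grids $O^\circ$ and $\tilde O^\circ$ such that $\{a_j\ne\tilde a_j\}=O_j^\circ\cup\tilde O_j^\circ$ for every $j$.*

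#### 4.1.2. Polynomial regressions

Fix two equivalent tilts and consider the grid $O_j=\{a_j\neq\tilde a_j\}$. The maps $T_{j,t}$ and $\tilde T_{j,t}$ agree outside $O_j$. They therefore send a component $I$ of $O_j$ onto the same interval $I_t$.

If $Y$ has law $\nu_t$, the points $T_t^{-1}Y$ and $\tilde T_t^{-1}Y$ lie in the same cell, which we still denote by $\Lambda$. We write $\mathbb E_t$ for expectation under $\nu_t$.

**Lemma 4.2.** *Let $I$ be a component of $O_j$, $h$ a bounded measurable function and $g$ a polynomial of degree at most $n$ on $\mathbb R^d$. There is a polynomial $\kappa(t,y)$ of total degree at most $n$ such that, for all small $|t|$,*
$$\mathbb E_t[h(\Lambda)g(Y)\mid Y_j=y]=\kappa(t,y)\quad\text{for a.e. }y\in I_t.$$

The proof is in the spirit of the moment conditions for the Radon transform (see Helgason [9]).

*Proof.* Call the left-hand side $\kappa(t,y)$, and drop the index $j$ from $a_j$ and $\tilde a_j$. By a change of variable, for a.e. $u\in I$,
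$$\kappa(t,u+ta(u))\,(1+ta'(u))=\mathbb E\big[h(\Lambda)\,g(T_tU)\,(1+t\varphi(U))\mid U_j=u\big]=:G(u,t).$$
This is a polynomial in $t$ of degree at most $n+1$, with bounded coefficients. The same identity holds with $\tilde a$ and a polynomial $\tilde G$.

We may assume $a<\tilde a$ on $I$. Let
$$D=\{(u,\alpha):u\in I,\ a(u)<\alpha<\tilde a(u)\}.$$
The shear $(u,\alpha)\mapsto(y,\alpha)=(u+t\alpha,\alpha)$ preserves area. Since $a$ and $\tilde a$ are Lipschitz and agree at both ends of $I$, for small $|t|$ it maps $D$ onto
$$\{(y,\alpha):y\in I_t,\ a(T_{j,t}^{-1}y)<\alpha<\tilde a(\tilde T_{j,t}^{-1}y)\}.$$
Let $P(u,\alpha)$ be a polynomial, and let $Q$ be any polynomial with $(\partial_\alpha-t\partial_u)Q=P$. Integrating in $\alpha$ at fixed $y$, we get
$$m_P(t):=\iint_DP(u,\alpha)\,\kappa(t,u+t\alpha)\,du\,d\alpha=\int_I\big[Q(u,\tilde a(u))\tilde G(u,t)-Q(u,a(u))G(u,t)\big]du.$$
Denote by $\mathcal I_u$ and $\mathcal I_\alpha$ the primitives from $0$ in each variable. For $t\neq0$, two possible choices of $Q$ are the finite sums
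$$\sum_{k\ge0}t^k\,\partial_u^k\,\mathcal I_\alpha^{k+1}P\qquad\text{and}\qquad-\sum_{k\ge0}t^{-k-1}\,\partial_\alpha^k\,\mathcal I_u^{k+1}P.$$
The first choice, also valid at $t=0$, shows that $m_P$ is a polynomial in $t$. The second shows that it is a Laurent polynomial with no power above $n$. So $m_P$ is a polynomial of degree at most $n$.

Fix distinct small $t_0,\dots,t_n$, with Lagrange polynomials $L_i$. As $P$ is arbitrary and $D$ is bounded, for each small $|t|$,
$$\kappa(t,u+t\alpha)=\sum_{i=0}^nL_i(t)\,\kappa(t_i,u+t_i\alpha)\quad\text{a.e. on }D.\tag{3}$$
Apply $\prod_i(\partial_\alpha-t_i\partial_u)$ in the sense of distributions. This annihilates the right-hand side and gives $\prod_i(t-t_i)\,\partial_y^{n+1}\kappa(t,\cdot)=0$ on $I_t$. The nodes are arbitrary, so every $\kappa(t,\cdot)$ is a polynomial.

Then (3) extends to all $(u,\alpha)\in\mathbb R^2$, and $\alpha=0$ shows that $\kappa$ is a polynomial in $(t,y)$. If $\kappa\neq0$, let $\kappa_m$ be its homogeneous part of highest degree $m$. The coefficient of $t^m$ on the left of (3) is $\kappa_m(1,\alpha)\not\equiv0$. Hence $m\le n$. □

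For $n=0$, the lemma gives a constant $c_I(h)$ such that, for all small $|t|$,
$$\mathbb E_t[h(\Lambda)\mid Y_j=y]=c_I(h)\quad\text{for a.e. }y\in I_t.\tag{4}$$
So an active coordinate $Y_j$ is uniform on its interval, given $\Lambda$. Comparing the coefficients of $t$ in the definition of $G$, we also get
$$\mathbb E\big[h(\Lambda)\,(\varphi(U)-a_j'(U_j))\mid U_j\big]=0\quad\text{a.s. on }\{U_j\in O_j\}.\tag{5}$$

#### 4.1.3. Invisible tilts in dimension two

**Lemma 4.3.** *Let $d=2$, let $\varphi$ be invisible, and set $V(u,v)=(a_1(u),a_2(v))$. Let $I$ and $J$ be components of $\{a_1\ne0\}$ and $\{a_2\neq0\}$. The support of $\mu$ in $I\times J$ is either empty or one diagonal of $I\times J$. In the second case, $V$ is tangent to this diagonal.*

The proof includes the classical fact that a triply ruled surface is a plane (see Fuchs and Tabachnikov [7]).

*Proof.* For $|t|<\epsilon$, the quantity $C(x+tV(x))$ is the mass of $[0,x]$ under $(1+t\varphi)\mu$. It is therefore affine in $t$. Set $V_t=V\circ T_t^{-1}$. For $|t|<\epsilon/2$, the function $C$ is affine on each segment $\{x+sV_t(x):|s|<\epsilon/2\}$.

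Let $x\in I\times J$ be in the support. We claim that the slope of $V_t(x)$ does not depend on $t$. Otherwise, by continuity, it takes three distinct values, at $t_1,t_2,t_3$. Choose disjoint compact intervals $\Sigma_i$ that contain the slopes of $V_{t_i}$ near $x$. Let $\ell_1,\ell_2,\ell_3$ be the three segments through $x$. Let $c_3$ be the affine function equal to $C$ on $\ell_1\cup\ell_2$, and define $c_1,c_2$ similarly.

Take $x'\ne x$ close to $x$, with the slope of $x'-x$ outside $\Sigma_3$. The third segment through $x'$ crosses $\ell_1$ and $\ell_2$ at two distinct points, so $C(x')=c_3(x')$. The same holds for the other two indices. Thus $c_1,c_2,c_3$ agree on an open set, hence everywhere, and $C$ is affine near $x$. This is impossible at a point of the support, and the claim follows.

Let $\ell$ be the line through $x$ with direction $V(x)$. The points $T_t^{-1}x=x-tV_t(x)$ fill a neighbourhood of $x$ in $\ell$. At these points $V$ is parallel to $\ell$. They belong to the support, because $T_t$ preserves it.

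The set of points of $\ell\cap(I\times J)$ with these two properties is thus open and closed, so it is the whole chord. At an end of the chord, one coordinate of $V$ vanishes, hence both do. So both ends are vertices and the chord is a diagonal. The sign of $a_1a_2$ determines which one. □

#### 4.1.4. Structure of the cells

We return to the setting of section 4.1.2. For a component $I=(u_0,u_1)$ of $O_j$ and $r\in[0,1]$, put
$$a_{j,I}^\circ(r)=\frac{a_j(u_0+r|I|)-(1-r)a_j(u_0)-ra_j(u_1)}{|I|},$$
and define $\tilde a^\circ_{j,I}$ likewise. Since $a_j=\tilde a_j$ at both ends of $I$,
$$a^\circ_{j,I}(r)\ne\tilde a^\circ_{j,I}(r)\quad\text{for all }r\in(0,1).\tag{6}$$

**Lemma 4.4.** *Let $j\ne k$, and let $I,J$ be components of $O_j,O_k$ with $\mathbb P(U_j\in I,U_k\in J)>0$. On this event, the law of $(R_j,R_k)$ given $\Lambda$ is a.s. equal to one fixed copula $\Gamma\in\{\Pi,M,W\}$. Moreover, with $a^\circ=a^\circ_{j,I}$ and $b^\circ=a^\circ_{k,J}$:*

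- *if $\Gamma=M$, then $b^\circ=a^\circ$,*
- *if $\Gamma=W$, then $b^\circ(1-r)=-a^\circ(r)$,*
- *if $\Gamma=\Pi$, then $a^\circ\equiv0$ or $b^\circ\equiv0$.*

*The same relations hold for $\tilde a^\circ$ and $\tilde b^\circ$.*

*Proof.* Let $E$ be a $\Lambda$-measurable event of positive probability on which the two coordinates lie in $I$ and $J$. By (4), $\nu_t(E)$ is proportional both to $|I_t|$ and to $|J_t|$. Hence, with $m=\mathbb E[\varphi(U)|E]$,
$$|I_t|/|I|=|J_t|/|J|=\nu_t(E)/\mu(E)=1+tm.$$
Let $(R,S)$ be the relative position of $(Y_j,Y_k)$ in $I_t\times J_t$, and let $\Gamma_t$ be its law under $\nu_t(\cdot|E)$. By (4), $\Gamma_t$ has uniform margins.

*Step 1: $\Gamma_t$ does not depend on $t$.* By lemma 4.2, $\mathbb E_t[S^n|R,E]$ is a polynomial in $R$ of degree at most $n$. Its coefficient $\rho_n$ of $R^n$ does not depend on $t$, because $\kappa$ has *total* degree at most $n$ and $|I_t|/|J_t|$ is constant. The same holds with $R$ and $S$ exchanged.

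Let $P_n$ be the orthonormal Legendre polynomials on $(0,1)$. Then $\mathbb E_t[P_i(R)P_n(S)|E]$ vanishes for $i\ne n$ and equals $\rho_n$ for $i=n$. This is a diagonal expansion in the sense of Lancaster [11]. All the moments of $\Gamma_t$ are thus constant in $t$. We write $\Gamma_t=\Gamma$.

*Step 2: $\Gamma$ has invisible tilts.* Put $\tau=t/(1+tm)$. Under $(1+t\varphi)\mu$ conditioned on $E$, the pair $(R_j,R_k)$ has law $(1+\tau\psi)\Gamma$, where $\psi=\mathbb E[\varphi(U)-m\,|\,R_j,R_k,E]$. In relative positions, $T_t$ becomes
$$(r,s)\mapsto(r+\tau a^\circ(r),\,s+\tau b^\circ(s)).$$
By step 1, $\psi$ is an invisible tilt of $\Gamma$, with associated functions $a^\circ,b^\circ$. The same holds with tildes.

*Step 3: $\Gamma\in\{\Pi,M,W\}$.* By (6) and symmetry, we may assume $a^\circ(1/2)\ne0$. Let $I'$ be the component of $\{a^\circ\neq0\}$ containing $1/2$. Apply (4) and lemma 4.3 to the equivalent tilts $\psi$ and $0$ of $\Gamma$. For a.e. $r\in I'$, the law of $S$ given $R=r$ is
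$$\sigma+\sum_{J'}w_{J'}\,\delta_{\ell_{J'}(r)}.\tag{7}$$
Here $\sigma$ is a fixed measure on $\{b^\circ=0\}$, the $J'$ are the components of $\{b^\circ\ne0\}$, the $w_{J'}\ge0$ are constants, and $\ell_{J'}$ is an affine bijection from $I'$ onto $J'$.

The moments of (7) are polynomials in $r$. By step 1, the conditional moments of $S$ are polynomials on the whole of $(0,1)$. The two therefore agree on $(0,1)$. In particular,
$$w_{J'}(2\ell_{J'}(r)-1)^{2n}\le1\quad\text{for all }n\text{ and }r\in[0,1].$$
So $\ell_{J'}$ maps $[0,1]$ into itself whenever $w_{J'}>0$. Exchanging $R$ and $S$ shows that its inverse does too. Hence $\ell_{J'}(r)$ is $r$ or $1-r$.

The conditional law is thus $\sigma+w_+\delta_r+w_-\delta_{1-r}$ for a.e. $r\in(0,1)$. Since $S$ is uniform, $\sigma$ is a multiple of Lebesgue measure.

- If $\sigma\ne0$, then $b^\circ\equiv0$, so $w_\pm=0$ and $\Gamma=\Pi$.
- If $\sigma=0$, then $w_+$ and $w_-$ cannot both be positive. Otherwise $I'$ and $1-I'$ would be two distinct components containing $1/2$. So $\Gamma$ is $M$ or $W$.

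*Step 4.* For two disjoint events $E$ and $E'$, the copula attached to $E\cup E'$ is a proper convex combination of those attached to $E$ and $E'$. As $\Pi,M,W$ are mutually singular, $\Gamma$ does not depend on $E$. This proves the first assertion.

The relations for $M$ and $W$ say that the map of step 2 preserves the support of $\Gamma$. The relation for $\Pi$ follows from lemma 4.3, since $\Pi$ has full support. □

*Proof of proposition 1.* Let $O_j^\circ$ be the set of points of $O_j$ whose relative position $r$ in their component $I$ satisfies $a^\circ_{j,I}(r)\ne0$. Define $\tilde O_j^\circ$ likewise. By (6), their union is $O_j$. By symmetry, it is enough to show that $O^\circ$ is diagonal.

Condition on $\Lambda$. Put two active coordinates in the same class if their copula is $M$ or $W$. By lemma 4.4, different classes are pairwise independent. Moreover, at most one class has $a^\circ\not\equiv0$, and at most one has $\tilde a^\circ\not\equiv0$. By (6), every class is of one of these two kinds. There are thus at most two classes, and they are driven by independent uniform variables.

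Let $R$ drive the class with $a^\circ\not\equiv0$, if there is one. By lemma 4.4, all the coordinates of this class have the same set $\{a^\circ\ne0\}$ when expressed in terms of $R$.

The cell of $U$ in the grid $O^\circ$ determines $\Lambda$. Beyond this, it records exactly the other uniform variable, if any, and either the value of $R$ or the component of $\{a^\circ\ne0\}$ containing $R$. In the first case the cell is a point. In the second case $R$ is conditionally uniform on that component, so $U$ is uniform on a diagonal of the cell. □

#### 4.1.5. End of the proof

(a) Apply lemma 4.1 to $w=\mathbf 1_A/P_Z(A)-1$. Then $a_j(u)=F_{j,A}(u)-u$. For $j\in\mathcal J$, proposition 1 gives $F_{j,A}=\tilde F_{j,A}$. We conclude by (1), with $u_j=1$ for $j\notin\mathcal J$.

(b) Take a diagonal grid with $O_j\ne\emptyset$. Set $\varphi(U)=\cos(2\pi R_k)$ if some coordinate $k$ is active, and $\varphi(U)=0$ otherwise. Almost surely this does not depend on the choice of $k$, and $\mathbb E[\varphi(U)|\Lambda]=0$. Let $\theta$ be a function that is not $P_Z$-a.e. zero, with $|\theta|\le1/2$ and $\int\theta\,dP_Z=0$. Give $(X,Z)$ the law
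$$(1+\theta(z)\varphi(u))\,\mu(du)\,P_Z(dz).$$
Then $X_j$ and $Z$ are dependent. Given $Z\in A$, the law of $X$ is $(1+t\varphi)\mu$ for some $|t|\le1/2$.

The map $T_t$ preserves each cell and acts on relative positions by $r\mapsto r+t\sin(2\pi r)/(2\pi)$. This map commutes with $r\mapsto1-r$ and sends the density $1+t\cos(2\pi r)$ to the uniform one. Hence $\nu_t=\mu$, that is, $C_A=C$. □

### 4.2. Proof of corollary 1

Let $F_{j,w}$ be the marginal cdfs of $P_w$. The moments of its copula are $\int\prod_jF_{j,w}(x_j)^{n_j}P_w(dx)$, which are polynomials in $w$. So $P_w$ and $\tilde P_w$ have the same copula for all $w$ in the simplex.

Draw a label $k$ with law $w^0$, then $X$ with law $P_k$. Let $Z$ consist of $k$ and an independent uniform variable. Define $(\tilde X,\tilde Z)$ likewise. Conditioning on any set $A$ gives two mixtures with the same proportions, and theorem 1(a) applies. □

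### 4.3. Proof of theorem 2

*Sufficiency.* Fix $A$. By (i), $F_{j,A}$ is the identity outside $O_j$, and conditioning on $Z\in A$ does not change the law of $\Lambda$.

Given $\Lambda$ and $Z\in A$, the vector $U$ lies on the same diagonal as before. By (ii), its density with respect to the uniform law on this diagonal is $F'_{j,A}(U_j)$, for any active $j$. So each active $F_{j,A}(U_j)$ is uniform on its interval. These variables are still monotone functions of one another, in the same directions. Their vector is therefore uniform on the same diagonal, and $C_A=C$.

*Necessity.* Let $\mathcal V$ be the vector space of tilts $\mathbb E[w(Z)|U=\cdot\,]$, with $w$ bounded and centred. They are all invisible, by lemma 4.1 applied with an independent pair. Define
$$O_j=\bigcup_{\varphi\in\mathcal V}\{a_j^\varphi\ne0\}.$$
The cell $\Lambda$ for this grid is a function of the cell for any single $\varphi$. Every $T_t$ preserves $\Lambda$ and sends $(1+t\varphi)\mu$ to $\mu$. Hence $\mathbb E[\varphi(U)|\Lambda]=0$, which is (i).

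By (4), $\mathbb E[h(\Lambda)|U_j=u]$ is locally constant on $O_j$, up to null sets. It is thus constant on each component, and active coordinates are uniform given $\Lambda$.

Next let $I,J$ be components of $O_j,O_k$, with $j\ne k$, and let $x\in I\times J$ be in the support of $(U_j,U_k)$. The tilts with $a_j^\varphi(x_1)a_k^\varphi(x_2)\ne0$ form the complement of two proper subspaces of $\mathcal V$. They therefore exist and span $\mathcal V$. Apply lemma 4.3 to their conditional expectations given $(U_j,U_k)$. Near $x$, the support is a segment of finite nonzero slope. By linearity, the vector $(a_j^\varphi(x_1),a^\varphi_k(x_2))$ is parallel to it for every $\varphi\in\mathcal V$.

As the support is closed, the segment extends to a chord of $I\times J$. At an end of the chord, one coordinate of this vector vanishes for all $\varphi$, hence so does the other. The chord is thus a diagonal. The two diagonals cannot both occur, since the support is locally a single segment. So $O$ is a diagonal grid.

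Finally, (5) holds on $\{a_j^\varphi(U_j)\ne0\}$, and it is linear in $\varphi$. The tilts with $a_j^\varphi(u)\neq0$ span $\mathcal V$ for each $u\in O_j$, so (5) holds on $\{U_j\in O_j\}$ for every $\varphi\in\mathcal V$. On this event $U$ is a function of $(\Lambda,U_j)$. Hence $\varphi(U)=a_j'(U_j)$ there, which is (ii). □

### 4.4. Proof of theorem 3

#### 4.4.1. Two differential equations

By Lebesgue's differentiation theorem, $\mathbb P(X\le x|Z=z)=C(F_1(x_1|z),\dots,F_d(x_d|z))$ for a.e. $z$. Fix a point of $\mathcal Z$ and a coordinate line through it. Parametrize this line by a real variable $z$, equal to $0$ at the point, such that the density of $Z$ along the line becomes constant. Set
$$\xi_z(u)=\big(F_j(F_j^{-1}(u_j|0)\,|\,z)\big)_{j\le d},\qquad\Phi=\frac1{t-s}\int_s^t\xi_z\,dz.$$
These are smooth families of coordinatewise diffeomorphisms of $(0,1)^d$. Letting boxes shrink to segments of the line, we obtain
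$$(t-s)\,C(\Phi)=\int_s^tC(\xi_z)\,dz.\tag{8}$$

Let $V_z=(\partial_z\xi_z)\circ\xi_z^{-1}$, and write $V=V_0=(a_j(u_j))_j$. We shall show that $O_j=\{a_j\ne0\}$ is a diagonal grid. Then $a_j\equiv0$ for $j\in\mathcal J$. As the point and the line are arbitrary, $F_j(\cdot|z)$ does not depend on $z$ for these $j$, and the theorem follows.

Apply Taylor's formula in $z$ to the nonnegative functions $F_j$ and $1-F_j$, whose second derivatives are bounded. For some constant $K$, it gives
$$a_j(u)^2\le K\min(u,1-u).\tag{9}$$

All derivatives of $C$ are now taken in the sense of distributions. Their compositions with smooth families of diffeomorphisms depend smoothly on the parameters (see Hörmander [10] for these operations). Let $H$ be the Hessian of $C$. Differentiating (8) in $t$, and then in $s$, gives
$$C(\xi_t)=C(\Phi)+\nabla C(\Phi)\cdot(\xi_t-\Phi),\tag{10}$$
$$H(\Phi)[\Phi-\xi_s,\ \xi_t-\Phi]=0.$$
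Take $(s,t)=(z-l,z+l)$, and denote derivatives of $\xi$ in $z$ by primes. Then $\Phi=\xi+\xi''l^2/6+O(l^4)$, and the two vectors are $\xi'l\mp\xi''l^2/3+\xi'''l^3/6+O(l^4)$. The coefficient of $l^2$ gives
$$H[V_z,V_z]=0\quad\text{for all }z.\tag{11}$$
At $z=0$, the coefficient of $l^4$ gives
$$\tfrac16\nabla^3C[V,V,\xi'']+\tfrac13H[V,\xi''']-\tfrac19H[\xi'',\xi'']=0.$$
Differentiating (11) in the direction $\xi''$ yields $\nabla^3C[V,V,\xi'']=-2H[V,DV\xi'']$. Therefore
$$H[\xi'',\xi'']=3H[V,\ \xi'''-DV\xi''].\tag{12}$$
These equations also hold for every subvector of $X$.

#### 4.4.2. Active coordinates are uniform

Fix $j$, a set of other indices $k$, and points $v_k\in(0,1)$ with $a_k(v_k)=0$. For the corresponding subvector, test (11) at $z=0$ against
$$f(u_j)\prod_k\epsilon^{-1}\eta\big((u_k-v_k)/\epsilon\big),$$
where $f$ and $\eta$ are test functions and $\int\eta=1$.

On the support, $a_k=O(\epsilon)$. So each term other than the $(j,j)$ term integrates $C$ against a function of bounded $L^1$ norm, whose integral in some $u_k$ is zero. As $C$ is Lipschitz, these terms are $O(\epsilon)$.

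In the limit, $\int C(u_j,v)(a_j^2f)''du_j=0$. Hence $C(\cdot,v)$ is affine on each component of $O_j$. The events $\{U_k\le v_k\}$ with $v_k\notin O_k$ generate the $k$-th component of $\Lambda$, up to null sets. So an active $U_j$ is uniform given $\Lambda$.

#### 4.4.3. A monotonicity formula

It remains to show that any two active coordinates lie on a diagonal. We may take $d=2$ and $V=(a(u),b(v))$, and work on a product $I\times J$ of components. Replacing coordinates of $X$ by their opposites if needed, we assume that $a,b>0$ there. Subscripts on $C$ denote partial derivatives. Define
$$L=a\partial_u+b\partial_v,\qquad\omega=ab\,C_{12},\qquad S=a\,LC_1,\qquad\delta=a'(u)-b'(v).$$
Here $\omega$ is a nonnegative measure. By (11), we also have $S=-b\,LC_2$. Thus
$$\partial_vS/a=LC_{12}+b'C_{12},\qquad-\partial_uS/b=LC_{12}+a'C_{12}.\tag{13}$$
Subtracting, we get
$$LS=-\delta\omega.\tag{14}$$

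For a smooth field $Y=(ay_1,by_2)$,
$$H[V,Y]=S(y_1-y_2),\qquad H[Y,Y]=S(y_1^2-y_2^2)-\omega(y_1-y_2)^2.$$
At $z=0$, write $\partial_zV_z=(ak_1,bk_2)$ and $\partial_z^2V_z=(am_1,bm_2)$. Differentiating (11) once and twice in $z$ gives
$$S(k_1-k_2)=0,\qquad S(m_1-m_2)=\omega(k_1-k_2)^2.$$
On the open set $\{k_1\ne k_2\}$, first $S$ and then $\omega$ vanish. Hence $\omega(k_1-k_2)=0$ and $S(m_1-m_2)=0$. Applying $L$ to the first identity and using (14), we also get $S\,L(k_1-k_2)=0$.

The first components of $\xi''$ and $\xi'''-DV\xi''$ are
$$a(a'+k_1)\qquad\text{and}\qquad a(m_1+2Lk_1+2k_1a'+La'),$$
and the second components are analogous. So (12) becomes
$$S\delta(a'+b'+2k_1)-\delta^2\omega=3S(2k_1\delta+L\delta).\tag{15}$$
With the smooth function $\chi=(4k_1-a'-b')/3$, equations (14) and (15) give
$$L(S\delta)+\chi S\delta=-\tfrac43\,\delta^2\omega\le0.\tag{16}$$

We check that $S$ and $\delta\omega$ are locally integrable functions. Take $t=0$ in (10), and set $G=\Phi^{-1}$ and $q=G-\mathrm{id}$. Then $C\circ G=C+\nabla C\cdot q$. Differentiating, we see that
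$$Hq=DG\,(\nabla C\circ G-\nabla C)$$
is locally bounded. With $q=(aq_1,bq_2)$, this means that $Sq_1+\omega(q_2-q_1)$ and $-Sq_2+\omega(q_1-q_2)$ are locally bounded.

Eliminating $S$ shows that $\omega(q_1-q_2)^2$ is locally bounded. So the measure $\omega(q_1-q_2)$ is absolutely continuous. On any compact subset of $I\times J$, $q_1$ does not vanish when $s\ne0$ is small. Hence $S$ is locally integrable. By (15), $\delta^2\omega$ is absolutely continuous, and so is $\delta\omega$.

#### 4.4.4. Conclusion

By Fubini's theorem in flow coordinates, along almost every integral curve of $V$ the functions $S,C_1,C_2$ are locally absolutely continuous and satisfy the equations above. Moreover $0\le C_1,C_2\le1$. Fix such a maximal curve in $I\times J$.

*The function $|S|$ cannot stay above a positive constant near either end of the curve.* Indeed, at an end, one coordinate tends to an endpoint of its interval. Suppose it is $u$. Along the curve, $dC_1/du=S/a^2$. The integral $\int du/a^2$ diverges at that endpoint, by (9) or by the smoothness of $a$ at an interior zero. This contradicts the boundedness of $C_1$. For $v$, use $dC_2/dv=-S/b^2$.

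Suppose that $S\delta<0$ at some time. By (16), it stays negative at all later times. By (14), $L(S^2)=-2S\delta\omega\ge0$ at those times, which we have just excluded. If $S\delta>0$ at some time, the same argument applies backwards.

So $S\delta=0$ along the curve. Then (16) gives $\delta\omega=0$. By (14), $S$ is constant along the curve, hence zero.

Thus $S=0$ on $I\times J$, and $\delta=0$ on the support of $\omega$. By (13), $LC_{12}=-a'C_{12}$, so this support is a union of integral curves of $V$. Along each of them, $L\log(a/b)=\delta=0$. Each is therefore a straight chord on which $b/a$ is constant.

At an end of the chord, one of $a,b$ tends to zero (by (9) if the endpoint is $0$ or $1$), so both do. Hence the chord is the increasing diagonal of $I\times J$. Together with section 4.4.2, this proves that $O$ is a diagonal grid. □

### 4.5. Proof of theorem 4

We may assume that the margins are uniform. Suppose that (2) holds. Taking $B=\mathbb R^d$ shows that $C_0=C$. By stationarity, this is also the copula of $Z$.

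Fix $j\in N$, and choose $x$ such that $f(z)=\mathbb P(X_j\le x|Z_j=z)$ is not a.e. constant. For a box $B'$ in the other coordinates, set
$$g(z)=\mathbb P(Z_{-j}\in B'|Z_j=z),\qquad h(z)=\mathbb P(X_j\le x,\ Z_{-j}\in B'|Z_j=z).$$
Take $x_k=1$ for $k\neq j$ in (2). This shows that on every interval the mean of $h$ is the product of the means of $f$ and $g$. Hence $h=fg$ a.e., and for every interval $I$,
$$\iint_{I\times I}(f(s)-f(t))(g(s)-g(t))\,ds\,dt=0.$$
By inclusion and exclusion, the integral also vanishes on products of two disjoint intervals. So the integrand is zero a.e.

Choose $c$ such that $\{f\le c\}$ and $\{f>c\}$ both have positive measure. Then $g(s)=g(t)$ for a.e. $s$ in the first set and $t$ in the second. So $g$ is constant. As $B'$ is arbitrary, $Z_j$ is independent of $Z_{-j}$.

It follows that $C(u)=C^{N^c}(u_{N^c})\prod_{j\in N}u_j$, where $C^{N^c}$ is the copula of the coordinates outside $N$. For $j\notin N$, we have $\mathbb P(X_j\le x_j|Z_j\in B_j)=x_j$. Then (2) becomes
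$$\mathbb P(X\le x,\ Z\in B)=\mathbb P(X_{N^c}\le x_{N^c})\,\mathbb P(Z_{N^c}\in B_{N^c})\prod_{j\in N}\mathbb P(X_j\le x_j,\ Z_j\in B_j).$$
Both sides vanish if $\mathbb P(Z\in B)=0$. This is the stated independence. Conversely, dividing this identity by $\mathbb P(Z\in B)$ gives (2) with $C_0=C$. □

## References

1. Derumigny, A. and Fermanian, J.-D.: About tests of the "simplifying" assumption for conditional copulas, *Depend. Model.* **5**, 154–197, 2017.
2. Derumigny, A. and Fermanian, J.-D.: Conditional empirical copula processes and generalized dependence measures, arXiv:2008.09480, 2020.
3. Derumigny, A., Fermanian, J.-D. and Min, A.: Testing for equality between conditional copulas given discretized conditioning events, arXiv:2008.09498, 2020.
4. Doukhan, P., Fermanian, J.-D. and Lang, G.: An empirical central limit theorem with applications to copulas under weak dependence, *Stat. Inference Stoch. Process.* **12**, 65–87, 2009.
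5. Durante, F. and Jaworski, P.: Invariant dependence structure under univariate truncation, *Statistics* **46**, 263–277, 2012.
6. Fermanian, J.-D. and Wegkamp, M.: Time-dependent copulas, *J. Multivariate Anal.* **110**, 19–29, 2012.
7. Fuchs, D. and Tabachnikov, S.: *Mathematical Omnibus*, American Mathematical Society, 2007.
8. Hall, P. and Zhou, X.-H.: Nonparametric estimation of component distributions in a multivariate mixture, *Ann. Statist.* **31**, 201–224, 2003.
9. Helgason, S.: *The Radon Transform*, 2nd edition, Birkhäuser, 1999.
10. Hörmander, L.: *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
11. Lancaster, H. O.: The structure of bivariate distributions, *Ann. Math. Statist.* **29**, 719–736, 1958.
12. Oakes, D.: On the preservation of copula structure under truncation, *Canad. J. Statist.* **33**, 465–468, 2005.
13. Patton, A.: Modelling asymmetric exchange rate dependence, *Internat. Econom. Rev.* **47**, 527–556, 2006.
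14. Portier, F. and Segers, J.: On the weak convergence of the empirical conditional copula under a simplifying assumption, *J. Multivariate Anal.* **166**, 160–181, 2018.
15. Sklar, A.: Fonctions de répartition à $n$ dimensions et leurs marges, *Publ. Inst. Statist. Univ. Paris* **8**, 229–231, 1959.
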